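\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FT}[1]{\widetilde{#1}}
\newcommand{\RML}{\mathcal R_{\mathrm{ML}}}
\newcommand{\Rst}{\mathcal R_{*}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Maximum Likelihood under\\ Non-interactive Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) is a standard way to recover a distribution from locally private reports.
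We ask how accurate it can be when the privacy mechanism is chosen in its favor.
In our setting, $n$ users apply a common non-interactive mechanism with privacy budget $\epsilon\le1$ to one-dimensional data, and accuracy is the worst-case 1-Wasserstein risk.
We first show that an explicit additive noise, a Laplace density modulated by a chirp, gives the NPMLE risk $O(\log^{3/2}(n\epsilon^2)/\sqrt{n\epsilon^2})$ over all distributions on an interval, and risk $O((\log D)^{3/2}/\sqrt{n\epsilon^2})$ on a grid of mesh $1/D$.
We then prove that on the grid the exponent $3/2$ is exact: once $n\epsilon^2$ exceeds a fixed power of $D$, the NPMLE has risk at least $(\log D)^{3/2-o(1)}/\sqrt{n\epsilon^2}$ under \emph{every} such mechanism.
Linear estimators attain $\log D/\sqrt{n\epsilon^2}$.
In this regime, therefore, no choice of mechanism makes maximum likelihood rate optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

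\paragraph{Motivation.}
Under local differential privacy (LDP), each individual randomizes a confidential value before anyone else sees it~\cite{DJW}.
The randomization rule is public, so the reports follow a mixture model with a known kernel and an unknown mixing distribution.
The natural estimator in such a model is the nonparametric maximum likelihood estimator (NPMLE).
It has no tuning parameter and always returns a probability distribution.
Its EM iteration is widely used in the privacy literature, where it is called the iterative Bayesian update~\cite{AA,EP}.

Xiong, Ju and Rao~\cite{XJR} analyzed this estimator for additive Laplace noise on a bounded interval.
For a fixed budget $\epsilon$ they obtained the 1-Wasserstein rate $n^{-3/16}\sqrt{\log n}$.
They proved consistency when $\epsilon\gg n^{-3/16}\sqrt{\log n}$, and ruled it out for all estimators when $\epsilon\lesssim n^{-1/2}$.
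Other mechanisms, paired with linear estimators, reach the rate $(n\epsilon^2)^{-1/2}$ up to a logarithm~\cite{CKS}.
Part of this difference is due to the Laplace noise, but it has been unclear whether maximum likelihood itself carries a cost.
In a privacy problem the kernel is ours to design, which makes the question precise: how accurate is maximum likelihood under the mechanism that suits it best?

\paragraph{Our contributions.}
We consider one non-interactive mechanism shared by all users, with $\epsilon\le1$, and write $N=n\epsilon^2$.
Our first contribution is an upper bound.
We multiply a Laplace density by a small oscillation whose frequency grows exponentially.
Under this additive noise the unmodified NPMLE has risk $O((\log N)^{3/2}/\sqrt N)$, uniformly over all distributions on an interval.
In particular, it is consistent whenever $n\epsilon^2\to\infty$.
For data on a grid of mesh $1/D$ the risk is $O((\log D)^{3/2}/\sqrt N)$ (Theorem~\ref{thm:rate}).
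The proof does not pass through a Hellinger rate. It applies a maximum principle to the likelihood equations.

Our second and main contribution is a converse that covers all mechanisms at once, additive or not.
On the grid, if $D$ is large and $N$ exceeds a fixed power of $D$, every mechanism gives the NPMLE a risk of at least
\begin{equation*}
\frac{c\,(\log D)^{3/2}}{(\log\log D)^9\sqrt N},
\end{equation*}
whereas the minimax risk has order $\log D/\sqrt N$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:price}).
For mechanisms under which some estimator attains the minimax order, the iterated logarithm can be removed.
Maximum likelihood thus loses a factor $(\log D)^{1/2+o(1)}$ in risk, and no design avoids this loss.
We prove the converse only in this regime.
Some limit on the precision of the inputs is necessary, because on a continuum an artificial mechanism can make the NPMLE imitate a linear estimator (Proposition~\ref{prop:encode}).

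\paragraph{Related work.}
Minimax theory under LDP was developed in~\cite{DJW}.
For distribution functions on a grid, the hierarchical mechanisms of~\cite{CKS} have error $\log D/\sqrt N$ at each point, and~\cite{ENU} relates the difficulty of general linear queries to factorization norms.
Density estimation under integral probability metrics is treated in~\cite{ACLS}, and the critical cases in~\cite{LCH}.
The procedures in these papers are built from linear statistics.

The guarantees for likelihood methods on an interval are polynomially weaker.
Laplace mixtures are studied in~\cite{Scr,XJR}, and for that noise even the minimax deconvolution rate is only $n^{-1/5}$~\cite{DFM}.
The fastest rate we know for a locally private NPMLE of a continuous variable is the cube-root rate of~\cite{LHK}, obtained from a mechanism that produces current status data.
The practical method of~\cite{LWLLS} adds a smoothing step to EM.

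Maximum likelihood and least squares are known to be suboptimal in particular models~\cite{BM,Cha}.
In the central model of privacy, nonnegativity constraints are known to cause bias and loss of accuracy~\cite{ZVF,Abowd}.
Our converse is also driven by nonnegativity, but it has to hold simultaneously for every model that a mechanism can generate.
We borrow several classical ideas: the domination principle of potential theory~\cite{Lan}, the cone approximation of a likelihood at a boundary point~\cite{Che}, Stein's identity for projections onto cones~\cite{MW}, and the nuclear norm bound for the matrix of partial sums~\cite{MNT}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the model and recalls the linear benchmark.
Section~\ref{sec:deconv} introduces the chirped noise and proves a deconvolution inequality for it.
Section~\ref{sec:rate} deduces the rate of the NPMLE.
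Section~\ref{sec:lower} proves the converse, and Section~\ref{sec:conclusion} concludes.
The supporting lemmas are proved in the appendices.

\section{Model and preliminaries}\label{sec:prelim}

We scale the confidential values to $[0,1]$; on $[-a,a]$ every risk below is multiplied by $2a$.
The domain $\Theta$ is either the interval $[0,1]$ or the grid $\Theta_D:=\{0,1/D,\dots,1\}$, where $D\ge8$ is an integer.
Throughout,
\begin{equation*}
0<\epsilon\le1,\qquad N:=n\epsilon^2,\qquad L:=\log D,
\end{equation*}
and $c,C$ denote positive absolute constants that may change between occurrences.

\begin{definition}[$\epsilon$-LDP mechanism]
An $\epsilon$-LDP mechanism $Q$ is a Markov kernel from $\Theta$ to a measurable space, with densities satisfying $q(x\mid\theta)\le e^\epsilon q(x\mid\theta')$ for all $x,\theta,\theta'$.
\end{definition}

The values $\theta_1,\dots,\theta_n$ are i.i.d.\ from $g_0\in\mathcal P(\Theta)$, and user $i$ independently releases $X_i\sim q(\cdot\mid\theta_i)$.
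Public randomness that is drawn independently for each user can be included in $X_i$.
With $m_g(x):=\int q(x\mid\theta)g(\mrd\theta)$, the NPMLE is
\begin{equation*}
\widehat g_n\in\mathop{\mathrm{argmax}}_{g\in\mathcal P(\Theta)}\sum_{i=1}^n\log m_g(X_i).
\end{equation*}
Our results hold for every measurable choice of maximizer.
We compare its risk with that of the best estimator for the same mechanism:
\begin{equation*}
\RML(Q):=\sup_{g_0\in\mathcal P(\Theta)}\E\,W_1(\widehat g_n,g_0),\qquad
\Rst(Q):=\inf_{g^\star}\sup_{g_0\in\mathcal P(\Theta)}\E\,W_1(g^\star,g_0).
\end{equation*}
Here $W_1(g,g_0)$ is the $L^1$ distance between the distribution functions. It also equals the maximum of $\int\varphi\,\mrd(g-g_0)$ over 1-Lipschitz functions $\varphi$.

\begin{lemma}[Optimality conditions~\cite{Lin}]\label{lem:kkt}
Suppose that $q(x\mid\cdot)$ is positive and continuous. Then
$n^{-1}\sum_i q(X_i\mid\theta)/m_{\widehat g_n}(X_i)\le1$ for all $\theta\in\Theta$, with equality on $\supp(\widehat g_n)$.
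\end{lemma}

The benchmark for the NPMLE is the following known bound. We include its short proof.

\begin{proposition}[Linear benchmark~\cite{CKS}]\label{prop:linear}
There is an $\epsilon$-LDP mechanism on $\Theta_D$, with finitely many outputs, for which $\Rst(Q)\le CL/\sqrt N$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Every initial segment of the grid is a disjoint union of dyadic cells, at most one from each of $k=\lceil\log_2(D+2)\rceil$ levels.
A user draws a level uniformly and attaches independent fair signs to its cells.
The user releases these, together with the sign $Y$ of the cell containing $\theta$, flipped with probability $1/(1+e^\epsilon)$.
For a given segment, multiply $k\coth(\epsilon/2)Y$ by the sign of its cell at the drawn level, or by zero if there is none.
This is an unbiased estimate of the probability of the segment, and it is bounded by $CL/\epsilon$.
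Average over users and take the nearest distribution function in $L^1$, which at most doubles the error.
\end{proof}

\section{Deconvolution inequality for chirped Laplace noise}\label{sec:deconv}

This section constructs the noise and bounds $W_1(g,g_0)$ by the extent to which $g$ violates the population likelihood equations.
The lemmas are proved in Appendix~\ref{app:deconv}.

Let $\kappa\in(0,1/4]$ be a small absolute constant. It is fixed in the proof of Theorem~\ref{thm:deconv}, and the constants in the lemmas of this section do not depend on it.
Put
\begin{equation*}
\eta:=\kappa\epsilon,\qquad\lambda:=\kappa\eta,\qquad\alpha:=1/L\le1/2,\qquad b:=L/\lambda.
\end{equation*}
The \emph{chirped Laplace mechanism} releases $X_i=\theta_i+Z_i$, where $Z_i$ has density
\begin{equation}\label{eq:noise}
f(z):=\frac1A\,e^{-|z|/b}\left\{1+\eta\cos\left(\eta^{-1}e^{\lambda z}\right)\right\},\qquad z\in\R,
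\end{equation}
and $A$ is the normalizing constant.
The mechanism is $\epsilon$-LDP, since for $\theta,\theta'\in[0,1]$,
\begin{equation}\label{eq:ratio}
\log\frac{f(x-\theta)}{f(x-\theta')}\le\frac1b+\log\frac{1+\eta}{1-\eta}\le4\eta\le\epsilon.
\end{equation}

The exponential phase is chosen because it factorizes:
\begin{equation*}
\eta^{-1}e^{\lambda(x-\theta)}=\omega(x)u(\theta),\qquad\omega(x):=\kappa e^{\lambda x},\qquad u(\theta):=e^{-\lambda\theta}/\lambda.
\end{equation*}
On $[0,1]$ we have $1/2\le|u'|\le1$ and $u\ge15$.
Let $A_g:=\int e^{\theta/b}g(\mrd\theta)$, and let $\mu_g$ be the law of $\pm u(\theta)$, where the sign is fair and $\theta\sim e^{\theta/b}g(\mrd\theta)/A_g$.
Writing $\FT\mu(\omega):=\int e^{i\omega v}\mu(\mrd v)$, we obtain
\begin{equation}\label{eq:factor}
m_g(x)=\frac{A_g}{A}e^{-x/b}\left\{1+\eta\FT\mu_g(\omega(x))\right\},\qquad x\ge1.
\end{equation}
Each report $x\ge1$ therefore probes a single frequency of $\mu_g$.

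Fix $g,g_0\in\mathcal P([0,1])$ and write $\Delta:=\mu_g-\mu_{g_0}$.
We define the negative population score $\Gamma$ and the potential $V$ by
\begin{align*}
\Gamma(\theta)&:=\int_\R f(x-\theta)\left(1-\frac{m_{g_0}(x)}{m_g(x)}\right)\mrd x,\\
V(v)&:=\int_0^\infty\cos(\omega v)\FT\Delta(\omega)\,\nu(\mrd\omega),\qquad\nu(\mrd\omega):=\alpha\kappa^\alpha\omega^{-1-\alpha}\mrd\omega.
\end{align*}
The function $V$ is even and continuous, and it vanishes at infinity by the Riemann--Lebesgue lemma.
The first lemma says that $\Gamma$ is close to an affine function of $V\circ u$, even when $g$ is far from $g_0$.

\begin{lemma}[The score as a potential]\label{lem:expand}
There are numbers $\Gamma_0\in\R$ and $c_*\in[c,C]$, depending on $g$ and $g_0$, such that for all $\theta\in[0,1]$,
\begin{equation*}
\left|\Gamma(\theta)-\Gamma_0-c_*\eta^2V(u(\theta))\right|\le C\kappa\eta^2\left\{\|V\|_\infty+\alpha W_1(g,g_0)\right\}.
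\end{equation*}
\end{lemma}

The optimality conditions bound the score from both sides only on the support of the estimator. A domination principle extends this control to the whole line.

\begin{lemma}[Domination principle]\label{lem:dom}
We have $\sup_\R V=\max_{\supp(\mu_g)}V$ and $\inf_\R V=\min_{\supp(\mu_{g_0})}V$.
\end{lemma}

Finally, we return from the potential to the latent distribution. Set $\iota:=0$ if both $g$ and $g_0$ are supported on $\Theta_D$, and $\iota:=1$ otherwise.

\begin{lemma}[From the potential to the Wasserstein distance]\label{lem:invert}
We have $W_1(g,g_0)\le C\kappa^{-1/2}L\|V\|_\infty+C\iota/D$.
\end{lemma}

\begin{theorem}[Deconvolution inequality]\label{thm:deconv}
For a sufficiently small absolute constant $\kappa$ and all $g,g_0\in\mathcal P([0,1])$,
\begin{equation*}
W_1(g,g_0)\le\frac{CL}{\epsilon^2}\left(\max_{\supp(g)}\Gamma-\min_{\supp(g_0)}\Gamma\right)+\frac{C\iota}D.
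\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:deconv}]
Write $W:=W_1(g,g_0)$, and let $\Omega$ be the difference in parentheses.
It is nonnegative because $\int\Gamma\,\mrd(g-g_0)=\int(m_g-m_{g_0})^2/m_g$.
Since $V$ vanishes at infinity, $\|V\|_\infty\le\sup V-\inf V$.
Lemmas~\ref{lem:dom} and~\ref{lem:expand}, with the evenness of $V$, give
\begin{equation*}
\|V\|_\infty\le C\Omega/\eta^2+C\kappa\|V\|_\infty+C\kappa\alpha W.
\end{equation*}
For small $\kappa$ the middle term can be absorbed on the left.
Lemma~\ref{lem:invert} then yields
$W\le C\kappa^{-1/2}L\Omega/\eta^2+C\kappa^{1/2}W+C\iota/D$.
We fix $\kappa$ so that the coefficient of $W$ on the right is at most $1/2$.
\end{proof}

\section{Rate of convergence of the NPMLE}\label{sec:rate}

To apply Theorem~\ref{thm:deconv} we need to compare the empirical and population scores.
Let $P_n$ be the empirical distribution of the reports and $P$ their common law, and define
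\begin{equation*}
E_n:=\sup_{\theta\in[0,1]}\ \sup_{g\in\mathcal P([0,1])}\left|(P_n-P)\frac{f(\cdot-\theta)}{m_g}\right|.
\end{equation*}
The following bound is proved in Appendix~\ref{app:rate}.

\begin{lemma}[Uniform bound on the score]\label{lem:emp}
For every $g_0\in\mathcal P([0,1])$, we have $\E E_n\le C\epsilon\sqrt{L/n}$.
\end{lemma}

\begin{theorem}[Rate under chirped Laplace noise]\label{thm:rate}
Let $Q$ be the mechanism~\eqref{eq:noise}, with $\epsilon\le1$ and $D\ge8$. For every $n\ge1$,
\begin{equation*}
\RML(Q)\le\frac{C(\log D)^{3/2}}{\sqrt N}\ \text{ if }\Theta=\Theta_D,\qquad
\RML(Q)\le\frac{C(\log D)^{3/2}}{\sqrt N}+\frac CD\ \text{ if }\Theta=[0,1].
\end{equation*}
In particular, if $\Theta=[0,1]$ and $N\ge64$, the choice $D=\lceil\sqrt N\rceil$ gives $\RML(Q)\le C(\log N)^{3/2}/\sqrt N$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $g=\widehat g_n$ in the definition of $\Gamma$, so that $P\{f(\cdot-\theta)/m_g\}=1-\Gamma(\theta)$.
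By Lemma~\ref{lem:kkt}, $\Gamma\ge-E_n$ on $\Theta$ and $\Gamma\le E_n$ on $\supp(\widehat g_n)$.
Theorem~\ref{thm:deconv} gives $W_1(\widehat g_n,g_0)\le CLE_n/\epsilon^2+C\iota/D$.
Now take expectations and use Lemma~\ref{lem:emp}.
\end{proof}

Thus additive noise permits uniformly consistent likelihood estimation whenever $n\epsilon_n^2\to\infty$.
No mechanism permits uniformly consistent estimation when $n\epsilon_n^2$ stays bounded~\cite{DJW}.

\section{Impossibility of rate-optimal maximum likelihood}\label{sec:lower}

Theorem~\ref{thm:rate} exceeds the benchmark of Proposition~\ref{prop:linear} by a factor $\sqrt{\log D}$.
We now show that this loss belongs to the estimator. The lemmas of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for every mechanism]\label{thm:main}
There are absolute constants $c,C_0,D_0>0$ with the following property.
If $\epsilon\le1$, $D\ge D_0$ and $N\ge D^{C_0}$, then every $\epsilon$-LDP mechanism $Q$ on $\Theta_D$ satisfies
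\begin{equation}\label{eq:main}
\RML(Q)\ge\frac{c\,(\log D)^{3/2}}{(\log\log D)^9\sqrt N}.
\end{equation}
If, in addition, $\Rst(Q)\le a\log D/\sqrt N$ for some $a\ge1$, then
\begin{equation}\label{eq:main2}
\RML(Q)\ge\frac{c\,(\log D)^{3/2}}{a^2\sqrt N}.
\end{equation}
\end{theorem}

\begin{corollary}[The price of maximum likelihood]\label{cor:price}
On $\Theta_D$, as $D\to\infty$ and uniformly over $\epsilon\le1$ and $N\ge D^{C_0}$,
\begin{equation*}
\inf_Q\RML(Q)=\frac{(\log D)^{3/2+o(1)}}{\sqrt N},\qquad\inf_Q\Rst(Q)\asymp\frac{\log D}{\sqrt N},
\end{equation*}
where the infima are over all $\epsilon$-LDP mechanisms.
\end{corollary}

Here is an informal explanation of the exponent.
A good mechanism divides its budget among about $L$ scales, so a typical scale receives a share $1/L$.
Where $g_0$ has no mass, the fine-scale noise in the standardized score cannot be fitted, and it has peaks of height $\sqrt L$.
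The optimality conditions force the NPMLE to offset these peaks throughout the empty region.
At a scale with share $1/L$, this takes misplaced mass of order $L\sqrt L/\sqrt N$.
A general mechanism has no scales, symmetry or locality, so the proof must extract this structure from the risk bound alone.

\subsection{Reduction to a Gaussian projection}

Fix $Q$, and index the nonzero grid points by $[D]:=\{1,\dots,D\}$. Define
\begin{equation*}
v_i(x):=\frac1{2\epsilon}\left(\frac{q(x\mid i/D)}{q(x\mid0)}-1\right),\qquad J:=\E\left[v(X)v(X)^\top\mid\theta=0\right].
\end{equation*}
Privacy gives $|v_i|\le1$, and hence $J_{ii}\le1$. For $x,\phi\in\R^D$, and invertible $J$, put
\begin{equation*}
\|x\|_W:=\frac1D\sum_{j=1}^D\Big|\sum_{i\ge j}x_i\Big|,\qquad\|x\|_J^2:=x^\top Jx,\qquad\|\phi\|_H^2:=\phi^\top J^{-1}\phi.
\end{equation*}
Given $h\in\R_+^D$ and $\xi\sim\mathcal N(0,J)$, the Gaussian counterpart of the NPMLE is
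\begin{equation}\label{eq:nnls}
\widehat h:=\mathop{\mathrm{argmax}}_{x\in\R_+^D}\left\{\langle\xi,x-h\rangle-\tfrac12\|x-h\|_J^2\right\}.
\end{equation}
We also write $\bar\rho:=D^{-1}\sum_j\|\mathbf 1_{\ge j}\|_H$, where $\mathbf 1_{\ge j}$ is the indicator of $\{j,\dots,D\}$.

\begin{lemma}[Gaussian reduction]\label{lem:reduce}
Suppose that $D\ge D_0$ and $N\ge D^{C_0}$.
\begin{enumerate}
\item[(i)] If $\sqrt N\Rst(Q)\le L^2$, then $J\succeq D^{-5}I$ and $\bar\rho\le C\sqrt N\Rst(Q)$.
\item[(ii)] If $\sqrt N\RML(Q)\le L^2$, then $\E\|\widehat h-h\|_W\le2\sqrt N\RML(Q)+1$ for all $h\in\R^D_+$.
\end{enumerate}
\end{lemma}

We may therefore study~\eqref{eq:nnls} under the assumptions
\begin{equation}\label{eq:standing}
J\succeq D^{-5}I,\qquad\max_iJ_{ii}\le1,\qquad\sup_{h\in\R_+^D}\E\|\widehat h-h\|_W\le\rho,\qquad1\le\rho\le3L^2.
\end{equation}

\subsection{Residual noise in empty regions}

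Fix an integer $1\le r\le\lceil\log L\rceil$, which will be the number of steps in an iteration, and set
\begin{equation*}
\delta:=\frac1{20r},\qquad R:=D^{1/(6r)}.
\end{equation*}
We always assume $D\ge D_0$, with $D_0$ so large that $R\ge L^{100}$ for all these $r$.

Let $\pi$ be the uniform distribution on $[D]$. An \emph{interval} is a set of consecutive indices.
For $B\subseteq[D]$, let $H_B$ be the space of vectors that vanish outside $B$, with norm $\|\cdot\|_H$.
For a subspace $H'\subseteq H_B$ define
\begin{equation*}
\sigma_i(H'):=\max\{\phi_i:\phi\in H',\ \|\phi\|_H\le1\}\le\sqrt{J_{ii}}\le1.
\end{equation*}
If $H'$ has codimension $K$ in $H_B$, then $\sigma_i(H')^2$ is the variance left in $\xi_i$ after conditioning on the noise outside $B$ and on $K$ further linear functionals.

\begin{definition}[Residual variance property]
We say that $\mathsf P(K,\beta,\gamma)$ holds if
\begin{equation*}
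\pi\{i\in B:\sigma_i(H')^2<\beta\}\le\gamma
\end{equation*}
for every union $B$ of at most $K$ intervals and every subspace $H'\subseteq H_B$ of codimension at most $K$.
\end{definition}

Taking $B=[D]$ shows that
\begin{equation}\label{eq:cap}
\mathsf P(K,\beta,\gamma)\text{ with }K\ge1\text{ and }\gamma<1\quad\Longrightarrow\quad\beta\le1.
\end{equation}
We will show that a small $\rho$ lets us increase $\beta$ repeatedly, until~\eqref{eq:cap} fails.
The starting value requires only that $J$ be positive definite.

\begin{lemma}[Initial residual variance]\label{lem:base}
The property $\mathsf P(\sqrt D,\beta_0,2\delta)$ holds with $\beta_0:=c\delta^2L^2/\bar\rho^2$.
\end{lemma}

The solution of~\eqref{eq:nnls} is the unique $\widehat h\ge0$ that satisfies
\begin{equation}\label{eq:slack}
S:=J(\widehat h-h)-\xi\ge0,\qquad S_i\widehat h_i=0\quad\text{for all }i.
\end{equation}
We call $S$ the \emph{slack}. Its mean $s:=\E S=J(\E\widehat h-h)$ determines the bias.
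The next lemma shows that, in a region without true mass, residual noise forces a large mean slack.

\begin{lemma}[Slack in an empty region]\label{lem:gap}
Assume~\eqref{eq:standing}. Suppose that $h$ vanishes on $B$ and that $\sum_{i\in B}\E\widehat h_i\le M$.
Then there is a subspace $H'\subseteq H_B$ of codimension at most $R(5\sqrt LM+1)$ such that
\begin{equation*}
s_i\ge\tfrac13\sigma_i(H')\sqrt{\log R}\qquad\text{whenever }\sigma_i(H')^2\ge R^{-1/4}.
\end{equation*}
\end{lemma}

A large slack does not by itself give a large Wasserstein error, since the misplaced mass could lie next to the boundary of the empty region.
We exclude this by choosing the true distribution near that boundary through a variational problem.
The risk bound then controls the norm of the mean slack.

\begin{lemma}[Slack of small norm]\label{lem:energy}
Assume~\eqref{eq:standing} and $\mathsf P(K',\beta,\gamma)$ with $\beta\ge R^{-1/4}$.
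Let $B$ be a union of at most $m$ intervals, where $1\le m\le K'R^{-3/2}$. Then there is $\phi\in H_B$ with
\begin{equation*}
\|\phi\|_H^2\le C\rho\sqrt L\,m/\delta,\qquad\pi\left\{i\in B:\phi_i<\tfrac13\sqrt{\beta\log R}\right\}\le\gamma+4\delta.
\end{equation*}
\end{lemma}

\subsection{Iteration over scales}

The vectors given by Lemma~\ref{lem:energy} are themselves evidence of residual variance, at the scale of $m$ intervals.
Summing this variance over about $\log R$ scales gives the key step.

\begin{lemma}[Amplification]\label{lem:amp}
Assume~\eqref{eq:standing}. Let $1\le K\le\sqrt DR^{-3}$ and $\beta\ge R^{-1/4}$. Then
\begin{equation*}
\mathsf P(KR^3,\beta,\gamma)\ \Longrightarrow\ \mathsf P(K,\tau\beta,\gamma+8\delta),\qquad\text{where }\tau:=\frac{cL^{3/2}}{r^9\rho}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:price}]
We first note that every $Q$ satisfies
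\begin{equation}\label{eq:minimax}
\sqrt N\Rst(Q)\ge cL.
\end{equation}
This is clear if the left side exceeds $L^2$. Otherwise it follows from Lemma~\ref{lem:reduce}(i), Lemma~\ref{lem:base} with $r=1$, and~\eqref{eq:cap}.

For~\eqref{eq:main} and~\eqref{eq:main2} we may assume $\sqrt N\RML(Q)\le L^2$.
By Lemma~\ref{lem:reduce} and~\eqref{eq:minimax}, the assumptions~\eqref{eq:standing} hold with $\rho:=3\sqrt N\RML(Q)$.
Moreover $\bar\rho\le CL^2$, so that $R^{-1/4}\le L^{-3}\le\beta_0\le1$.

If $\tau\ge1$, we start from Lemma~\ref{lem:base} and apply Lemma~\ref{lem:amp} $r$ times.
Since $R^{3r}=\sqrt D$ and $(2+8r)\delta\le1/2$, we arrive at $\mathsf P(1,\tau^r\beta_0,1/2)$.
Then~\eqref{eq:cap} gives $\tau^r\beta_0\le1$.
The same inequality is trivial if $\tau<1$. In both cases,
\begin{equation*}
\rho\ge c\,r^{-9}L^{3/2}\beta_0^{1/r}.
\end{equation*}
For $r=\lceil\log L\rceil$ we have $\beta_0^{1/r}\ge e^{-3}$, which proves~\eqref{eq:main}.
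For $r=1$, the additional hypothesis gives $\bar\rho\le CaL$ and $\beta_0\ge c/a^2$, which proves~\eqref{eq:main2}.
The corollary follows from~\eqref{eq:main} with Theorem~\ref{thm:rate}, and from~\eqref{eq:minimax} with Proposition~\ref{prop:linear}.
\end{proof}

We end by showing that the converse cannot extend to all mechanisms on the interval.

\begin{proposition}[Unlimited input precision]\label{prop:encode}
If $\Theta=[0,1]$ and $N\ge64$, there is an $\epsilon$-LDP mechanism with $\RML(Q)\le C\log N/\sqrt N$.
\end{proposition}

The mechanism reserves $n$ special inputs for each possible data set and writes the answer of another estimator into their locations. It is of no practical use, and it has no room to operate on a grid of polynomial size.

\section{Conclusion}\label{sec:conclusion}

For a common non-interactive mechanism with $\epsilon\le1$, we have separated the cost of maximum likelihood from the cost of the noise.
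The polynomial loss seen under the Laplace mechanism is due to the noise: with a chirp, the same estimator converges at the rate $(n\epsilon^2)^{-1/2}$ up to logarithms.
A logarithmic loss is due to the estimator: on a grid with $n\epsilon^2\ge D^{C_0}$, its best possible risk has logarithmic exponent $3/2$, while the minimax exponent is $1$.

We do not know whether the factor $(\log\log D)^9$ in~\eqref{eq:main} can be removed for all mechanisms.
We also leave open whether the converse holds for finer grids, or on the interval for sufficiently regular mechanisms.
Finally, an interactive protocol could locate the empty regions first and then stop probing them. Our lower bound does not cover such protocols, and they may allow maximum likelihood to be rate optimal.

\appendix

\section{Proofs for Section~\ref{sec:deconv}}\label{app:deconv}

Write $W:=W_1(g,g_0)$, $p(x):=e^{-|x|/b}/(2b)$ and $\Lambda(x):=1/b+2\eta\omega(x)$.
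Note that $1/b=\kappa\eta\alpha$ and $|A/(2b)-1|\le\eta$.
Since $|\partial_\theta\log f(x-\theta)|\le\Lambda(x)$ almost everywhere, we have, for $\theta,\theta'\in[0,1]$,
\begin{equation}\label{eq:lip}
cp(x)\le f(x-\theta)\le Cp(x),\qquad|f(x-\theta)-f(x-\theta')|\le C\Lambda(x)p(x)|\theta-\theta'|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Let $\varrho:=A_{g_0}/A_g$, so that $|\varrho-1|\le CW/b$.
We write $\Gamma=1-\varrho+\Gamma_1+\Gamma_2$, where $\Gamma_1(\theta)$ and $\Gamma_2(\theta)$ are the integrals of $f(x-\theta)\{\varrho-m_{g_0}(x)/m_g(x)\}$ over $x<1$ and $x\ge1$.

By~\eqref{eq:lip}, $|\varrho-m_{g_0}/m_g|\le C\Lambda W$. A second use of~\eqref{eq:lip} gives
\begin{equation}\label{eq:G1}
|\Gamma_1(\theta)-\Gamma_1(0)|\le CW\int_{-\infty}^1\Lambda^2p\,\mrd x\le CW\left(\frac1{b^2}+\frac{\eta^2\kappa^2}{\lambda b}\right)\le C\kappa^2\eta^2\alpha W.
\end{equation}

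For $x\ge1$, identity~\eqref{eq:factor} shows that $\varrho-m_{g_0}/m_g=\varrho\eta\FT\Delta/(1+\eta\FT\mu_g)$, evaluated at $\omega(x)$.
The substitution $\omega=\omega(x)$ turns $e^{-x/b}\mrd x$ into $b\,\nu(\mrd\omega)$.
With $\omega_1:=\kappa e^\lambda$, define
\begin{equation*}
U(v):=\int_{\omega_1}^\infty\cos(\omega v)\FT\Delta\,\mrd\nu,\qquad
U^*(v):=\int_{\omega_1}^\infty\frac{\cos(\omega v)\FT\Delta}{1+\eta\FT\mu_g}\,\mrd\nu.
\end{equation*}
Then, with $c_*:=\varrho b/A\in[c,C]$,
\begin{equation*}
\Gamma_2(\theta)=c_*\eta e^{\theta/b}\left\{U^*(0)+\eta U^*(u(\theta))\right\}.
\end{equation*}
Because $\mu_g$ is symmetric, multiplying the integrand of $U$ by $\FT\mu_g$ convolves $U$ with $\mu_g$.
The geometric series therefore gives $U^*=\sum_{k\ge0}(-\eta)^kU*\mu_g^{*k}$.
Convolution with a probability measure does not increase the supremum norm, so $\|U^*-U\|_\infty\le2\eta\|U\|_\infty$. It follows that
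\begin{equation}\label{eq:G2}
\left|\Gamma_2(\theta)-c_*\eta U^*(0)-c_*\eta^2U(u(\theta))\right|\le C(\eta/b+\eta^3)\|U\|_\infty\le C\kappa\eta^2\|U\|_\infty.
\end{equation}

It remains to replace $U$ by $V$. We have
\begin{equation*}
\FT\Delta(\omega)=A_g^{-1}\int e^{\theta/b}\left\{\cos(\omega u(\theta))-\FT\mu_{g_0}(\omega)\right\}(g-g_0)(\mrd\theta).
\end{equation*}
On $[0,1]$ the expression in braces is $\omega$-Lipschitz and bounded by $\omega$. Hence $|\FT\Delta(\omega)|\le C\omega W$, and
\begin{equation*}
\|U-V\|_\infty\le CW\int_0^{\omega_1}\omega\,\nu(\mrd\omega)\le C\kappa\alpha W.
\end{equation*}
Together with~\eqref{eq:G1} and~\eqref{eq:G2}, this proves the lemma with $\Gamma_0:=1-\varrho+\Gamma_1(0)+c_*\eta U^*(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
The function $k(v):=\int_0^\infty(1-\cos\omega v)\,\nu(\mrd\omega)$ is a positive multiple of $|v|^\alpha$, and $V=-k*\Delta$.
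For $t\in(0,1)$, let $\chi_t$ be a smooth probability density supported in $[-t,t]$, and put
\begin{equation*}
\psi_t:=\{\mu_g-(1-t)\mu_{g_0}\}*\chi_t,\qquad V_t:=-k*\psi_t.
\end{equation*}
The smooth function $\psi_t$ has compact support and integral $t>0$.
Hence $V_t\to-\infty$ at infinity, and $V_t$ attains its maximum at some $v_t$. For $y>0$,
\begin{equation*}
2V_t(v)-V_t(v+y)-V_t(v-y)=2\int_0^\infty(1-\cos\omega y)\,\mathrm{Re}\{e^{-i\omega v}\FT\psi_t(\omega)\}\,\nu(\mrd\omega).
\end{equation*}
Integrate both sides against $y^{-2-\alpha}\mrd y$ over $(0,\infty)$.
The integral $\int_0^\infty(1-\cos\omega y)y^{-2-\alpha}\mrd y$ is a positive multiple of $\omega^{1+\alpha}$.
By Fubini's theorem and Fourier inversion, the right side becomes a positive multiple of $\psi_t(v)$.
At $v=v_t$ the integrated left side is strictly positive.
Thus $\psi_t(v_t)>0$, and $v_t$ lies within distance $t$ of $\supp(\mu_g)$.

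As $t\to0$, $V_t\to V$ uniformly on compact sets. For every $v$ we obtain $V(v)\le\limsup_tV_t(v_t)\le\max_{\supp(\mu_g)}V$.
The second assertion follows by exchanging $g$ and $g_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Choose a 1-Lipschitz $\varphi$ with $\int\varphi\,\mrd g_0=0$ and $\int\varphi\,\mrd g=W$. Then $|\varphi|\le1$ on $[0,1]$.
On $I:=u([0,1])$ define $\Phi_0(u(\theta)):=2A_ge^{-\theta/b}\varphi(\theta)$, and set $\Phi_0:=0$ on $-I$.
Then $\int\Phi_0\,\mrd\Delta=W$, and on $I$ the function $\Phi_0$ is $C$-Lipschitz and bounded by $C$.

Take the points $u(j/D)$ as knots; their spacings lie in $[1/(2D),1/D]$.
Add two knots with value zero at distance one beyond the ends of $I$.
Join consecutive knot values by affine copies of a fixed smooth step function.
This gives a smooth $\Phi$, supported in an interval of length at most $3$ that is disjoint from $-I$, with
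\begin{equation*}
|\Phi|+|\Phi'|\le C,\qquad|\Phi''|\le CD.
\end{equation*}
It agrees with $\Phi_0$ at the points $u(j/D)$ and is within $C/D$ of it on $I$. Hence $W\le\int\Phi\,\mrd\Delta+C\iota/D$.

Let $\Psi$ have Fourier transform $|\omega|^{1+\alpha}\FT\Phi(\omega)$. We claim that $\|\Psi\|_1\le C$.
For this we may translate $\Phi$ so that it is supported in $[0,3]$.
By the Cauchy--Schwarz inequality and Plancherel's identity, $\|\Psi\|_1\le C(\|\FT\Psi\|_2+\|\FT\Psi'\|_2)$.
H\"older's inequality gives
\begin{equation*}
\big\||\omega|^{1+\alpha}\FT\Phi\big\|_2\le C\|\Phi'\|_2^{1-\alpha}\|\Phi''\|_2^\alpha\le CD^\alpha=Ce.
\end{equation*}
The same bound holds with $v\Phi(v)$ in place of $\Phi$, and $\||\omega|^\alpha\FT\Phi\|_2\le C$. These three bounds prove the claim.

Finally, Fubini's theorem and Fourier inversion give
\begin{equation*}
\int V\Psi\,\mrd v=\frac{\alpha\kappa^\alpha}2\int_\R\FT\Delta(\omega)\FT\Phi(-\omega)\,\mrd\omega=\pi\alpha\kappa^\alpha\int\Phi\,\mrd\Delta.
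\end{equation*}
Since $\kappa^\alpha\ge\kappa^{1/2}$, the lemma follows.
\end{proof}

\section{Proofs for Section~\ref{sec:rate}}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
Put $r_\theta(x):=f(x-\theta)/f(x)-1$ and $r_g:=\int r_\theta\,g(\mrd\theta)$. Then
\begin{equation*}
f(\cdot-\theta)/m_g-1=\exp\{\log(1+r_\theta)-\log(1+r_g)\}-1.
\end{equation*}
By~\eqref{eq:ratio}, the maps $t\mapsto e^t-1$ and $t\mapsto\log(1+t)$ are $C$-Lipschitz on the ranges that occur. Both vanish at zero.
We apply symmetrization and then the contraction principle twice~\cite[Chapter~11]{BLM}.
Since each $r_g$ is an average of the $r_\theta$, this gives
\begin{equation*}
\E E_n\le C\,\E\sup_{\theta\in[0,1]}\Big|\frac1n\sum_{i=1}^n\varsigma_ir_\theta(X_i)\Big|,
\end{equation*}
where the $\varsigma_i$ are independent fair signs. By~\eqref{eq:ratio} and~\eqref{eq:lip},
\begin{equation*}
|r_\theta-r_{\theta'}|\le C\eta\min\{1,(1+\omega)|\theta-\theta'|\}\le C\eta\{(1+\omega)|\theta-\theta'|\}^{\alpha/4}.
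\end{equation*}
Let $M_n^2:=P_n(1+\omega)^{\alpha/2}$. Since $\omega(x)^{\alpha/2}\le e^{x/(2b)}$ and $m_{g_0}\le Cp$, we have $\E M_n^2\le C$.
In $L^2(P_n)$, the class $\{r_\theta\}$ contains $r_0=0$ and has diameter at most $C\eta M_n$.
For $t\le1$ it is covered by $2t^{-4L}$ balls of radius $C\eta M_nt$.
Dudley's entropy integral~\cite[Chapter~8]{Ver} bounds the conditional expectation of the supremum by $C\eta M_n\sqrt{L/n}$, and the lemma follows.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.
Call $\phi\in\R^D$ $\ell$-Lipschitz if $|\phi_i-\phi_{i-1}|\le\ell/D$ for all $i\in[D]$, with the convention $\phi_0=0$.
For such $\phi$, summation by parts gives $|\langle\phi,x\rangle|\le\ell\|x\|_W$.
We also have $\|x\|_W\le|x|_1\le2D\|x\|_W$.

Write $\xi=J^{1/2}\zeta$ with $\zeta$ standard normal.
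Let $\Pi$ be the Euclidean projection onto the cone $\mathcal C:=J^{1/2}\R_+^D$. Then
\begin{equation}\label{eq:white}
F(\zeta):=J^{1/2}\widehat h=\Pi(J^{1/2}h+\zeta),\qquad S=J^{1/2}\{F(\zeta)-J^{1/2}h-\zeta\}.
\end{equation}
We use the standard inequality $|\Pi y-\Pi y'|^2\le\langle\Pi y-\Pi y',y-y'\rangle$. It implies that $\Pi$ and $I-\Pi$ are 1-Lipschitz.
Since $\mathcal C$ is polyhedral, the Jacobian $\nabla F$ is almost everywhere an orthogonal projection.
If $J\succeq D^{-5}I$, then
\begin{equation}\label{eq:crude}
|\widehat h-h|\le D^{5/2}|\zeta|,\qquad\text{and so}\qquad\E\widehat h_i^2\le D^6\quad\text{when }h_i=0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $h\in\R_+^D$ with $|h|_1\le2\sqrt N$, let $g_h$ put mass $h_i/(2\sqrt N)$ at $i/D$ and the remaining mass at $0$.
This parametrizes $\mathcal P(\Theta_D)$, and $W_1(g_h,g_{h'})=\|h-h'\|_W/(2\sqrt N)$.
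Relative to $q(\cdot\mid0)$, a report has density $1+n^{-1/2}\langle h,v\rangle\ge e^{-1}$.

\emph{Part (i).}
Bounding by the chi-square divergence, we see that the Kullback--Leibler divergence between the laws of the sample under $h$ and $h'$ is at most $e\|h-h'\|_J^2$.
Le Cam's two-point bound, with the Bretagnolle--Huber inequality, gives for every estimator $h^\star$ and every seminorm
\begin{equation}\label{eq:two}
\E_h\|h^\star-h\|+\E_{h'}\|h^\star-h'\|\ge c\|h-h'\|\qquad\text{if }\|h-h'\|_J\le1.
\end{equation}
Suppose that a unit vector $x$ has $\|x\|_J^2<D^{-5}$.
Apply~\eqref{eq:two} to the positive and negative parts of $D^2x$.
Since $\|D^2x\|_W\ge D/2$, we get $\sqrt N\Rst(Q)\ge cD$, a contradiction. Hence $J\succeq D^{-5}I$.

Next fix $j$, and put $\phi:=\mathbf 1_{\ge j}$ and $w:=J^{-1}\phi/\|\phi\|_H$.
Then $\|w\|_J=1$, $\langle\phi,w\rangle=\|\phi\|_H$ and $|w|_1\le D^3$.
If $h$ is uniform on the cube $[0,D^4]^D$, then $h+w$ lies in the cube with probability at least $1/2$.
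Integrating~\eqref{eq:two} over these pairs shows that the average of $\E_h|\langle\phi,h^\star-h\rangle|$ over the cube is at least $c\|\phi\|_H$.
Averaging over $j$ gives $\bar\rho\le C\sqrt N\Rst(Q)$.

\emph{Part (ii).}
Part (i) applies, since $\Rst\le\RML$.
On the event $|\zeta|<D^{3/2}$, replacing each $h_i$ by $\min(h_i,D^4)$ leaves $\widehat h-h$ unchanged.
Indeed, by~\eqref{eq:crude} the solution for the truncated vector is positive at the truncated coordinates, so its error also satisfies~\eqref{eq:slack} for the original vector.
Moreover $\|\widehat h-h\|_W\le D^3|\zeta|$. This is at most $D^5$ on that event, and the complement contributes at most $1/4$ to the risk.
It therefore suffices to take $h\in[0,D^4]^D$ and prove
\begin{equation*}
\E\Upsilon(\xi)\le2\sqrt N\RML(Q)+\tfrac34,\qquad\Upsilon(\xi):=\min\{\|\widehat h(\xi)-h\|_W,D^5\}.
\end{equation*}
The function $\Upsilon$ is $D^6$-Lipschitz, because $|\widehat h(\xi)-\widehat h(\xi')|\le D^5|\xi-\xi'|$.

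Let $\check h$ be the parameter of the NPMLE, and let $\ell_n$ be the log-likelihood in this parametrization. Put
\begin{equation*}
\xi_n:=n^{-1/2}\sum_jv(X_j)-Jh,\qquad J_n:=n^{-1}\sum_jv(X_j)v(X_j)^\top.
\end{equation*}
The identity $(1+t)^{-1}=1-t+t^2/(1+t)$ gives
\begin{equation*}
\nabla\ell_n(\check h)=\xi'-J(\check h-h),\qquad\xi':=\xi_n+(J-J_n)\check h+e_n,
\end{equation*}
where each coordinate of $e_n$ is at most $e|\check h|_1^2/\sqrt n$ in absolute value.
By Markov's inequality, the event $\mathcal E:=\{|\check h-h|_1\le D^8\}$ fails with probability at most $4L^2D^{-7}$.
On $\mathcal E$ the constraint $|\check h|_1\le2\sqrt N$ is inactive.
The optimality conditions for $\check h$ are then~\eqref{eq:slack} with $\xi'$ in place of $\xi$, so $\check h=\widehat h(\xi')$.
Each entry of $J_n-J$ has mean at most $D^5/\sqrt n$ in absolute value and variance at most $1/n$.
Hence $\E[|\xi'-\xi_n|\mathbf 1_{\mathcal E}]\le D^C/\sqrt n$, and
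\begin{equation*}
\E\Upsilon(\xi_n)\le2\sqrt N\RML(Q)+4L^2D^{-2}+D^C/\sqrt n.
\end{equation*}

The vector $\xi_n$ is a sum of $n$ centered i.i.d.\ vectors of norm at most $2\sqrt{D/n}$, and its covariance is within $D^C/\sqrt n$ of $J$.
Convolving a 1-Lipschitz function with $\mathcal N(0,n^{-1/3}I)$ changes it by at most $\sqrt Dn^{-1/6}$, and bounds its second and third derivatives by $Cn^{1/6}$ and $Cn^{1/3}$.
Replacing the summands one at a time by $\mathcal N(0,J/n)$ vectors therefore gives $|\E\Upsilon(\xi_n)-\E\Upsilon(\xi)|\le D^Cn^{-1/6}$.
Since $n\ge N\ge D^{C_0}$, the claim follows for large $C_0$ and $D_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $B$ and $H'$ be as in the definition of $\mathsf P$, with $K=\sqrt D$.
By Markov's inequality, at most $\delta D$ indices have $\|\mathbf 1_{\ge i}\|_H>\bar\rho/\delta$.
It suffices to show that
\begin{equation*}
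G:=\{i\in B:\|\mathbf 1_{\ge i}\|_H\le\bar\rho/\delta,\ \sigma_i(H')^2<\beta_0\}
\end{equation*}
has at most $\delta D$ elements. Suppose that it has more, and let $p:=\lfloor D^{1/4}\rfloor$.
Within each maximal interval of $B$, split the points of $G$ into consecutive groups of size $p+1$.
At most $Kp$ points are left over, so the number $n_G$ of groups is at least $K$ for large $D$.

A group $i_1<\dots<i_{p+1}$ gives the $p$ vectors $\mathbf 1_{\ge i_l}-\mathbf 1_{\ge i_{p+1}}\in H_B$, $l\le p$, each of norm at most $2\bar\rho/\delta$.
Evaluate all these vectors at the first $p$ points of all groups.
The resulting matrix $\mathsf M$ is block diagonal, and each block is a $p\times p$ triangular matrix of ones.
The singular values of a block are $1/\{2\sin\frac{(2l-1)\pi}{4p+2}\}$ for $l\le p$. They lie between $cp/l$ and $p$.

Now project the vectors orthogonally onto $H'$ before evaluating them.
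The new matrix $\mathsf M'$ differs from $\mathsf M$ by a matrix of rank at most $K$.
By Weyl's inequalities, its nuclear norm satisfies
\begin{equation*}
\|\mathsf M'\|_*\ge cn_Gp\log p-Kp\ge c'n_GpL.
\end{equation*}
On the other hand, each entry of $\mathsf M'$ is an inner product between a vector of norm at most $2\bar\rho/\delta$ and the representer in $H'$ of a coordinate $i\in G$.
That representer has norm $\sigma_i(H')<\sqrt{\beta_0}$.
The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms, so $\|\mathsf M'\|_*\le2n_Gp\bar\rho\sqrt{\beta_0}/\delta$.
This is a contradiction when the constant in $\beta_0$ is small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We first bound the trace of the quadratic form $\phi\mapsto\mathrm{Var}\langle\phi,\widehat h\rangle$ on $H_B$.
With $w:=J^{-1/2}\phi$ we have $|w|=\|\phi\|_H$ and $\langle\phi,\widehat h\rangle=\langle w,F\rangle$.
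The Gaussian Poincar\'e inequality and Stein's identity give
\begin{equation*}
\mathrm{Var}\langle w,F\rangle\le\E|(\nabla F)w|^2=\E\,w^\top(\nabla F)w=\E\langle w,\zeta\rangle\langle\phi,\widehat h\rangle.
\end{equation*}
Sum over an orthonormal basis $(\phi^{(l)})$ of $H_B$.
The trace is at most $\E\langle Y,\widehat h\rangle$, where $Y:=\sum_l\langle J^{-1/2}\phi^{(l)},\zeta\rangle\phi^{(l)}$.
This centered Gaussian vector vanishes outside $B$, and $\mathrm{Var}\,Y_i=\sigma_i(H_B)^2\le1$.
Hence $\E(Y_i-5\sqrt L)_+^2\le D^{-12}$. By~\eqref{eq:crude} and the Cauchy--Schwarz inequality,
\begin{equation*}
\E\langle Y,\widehat h\rangle\le5\sqrt LM+\sum_{i\in B}\E(Y_i-5\sqrt L)_+\widehat h_i\le5\sqrt LM+1.
\end{equation*}
Let $H'$ be spanned by the eigenvectors of the form with eigenvalue at most $1/R$. It has the stated codimension.

Fix $i$ with $\sigma:=\sigma_i(H')\ge R^{-1/8}$. Choose $\phi\in H'$ with $\|\phi\|_H=1$ and $\phi_i=\sigma$.
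Put $w:=J^{-1/2}\phi$, $t:=\sqrt{(\log R)/2}>4$ and $d:=F(\zeta+tw)-F(\zeta)$.
By~\eqref{eq:white} and $J_{ii}\le1$,
\begin{equation*}
0\le S_i(\zeta+tw)\le S_i(\zeta)+|d|-t\sigma.
\end{equation*}
Suppose that $s_i\le t\sigma/2$. Then $\E|d|\ge t\sigma/2$.
Since $|d|^2\le t\langle w,d\rangle$, it follows that $\E\langle w,d\rangle\ge t\sigma^2/4>R^{-1/4}$.
However, a Gaussian change of measure gives
\begin{equation*}
\E\langle w,d\rangle=\mathrm{Cov}\left(\langle w,F\rangle,\ e^{t\langle w,\zeta\rangle-t^2/2}\right)\le R^{-1/2}e^{t^2/2}=R^{-1/4}.
\end{equation*}
This contradiction shows that $s_i>t\sigma/2\ge\frac13\sigma\sqrt{\log R}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $d_i$ be the distance from $i$ to $\{0,\dots,D\}\setminus B$, divided by $D$. Define
\begin{equation*}
B_1:=\{i:d_i\ge\delta/m\},\qquad B_2:=\{i:d_i\ge2\delta/m\},\qquad\psi_i:=5\sqrt L\min\{1,md_i/\delta\}+D^{-4}.
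\end{equation*}
Then $B_2$ is a union of at most $m$ intervals, $\pi(B\setminus B_2)\le4\delta$, and $\psi$ is $(6\sqrt Lm/\delta)$-Lipschitz.

\emph{Choice of $h$.}
Let $h$ minimize
\begin{equation*}
\tfrac12\E\,\mathrm{dist}^2(J^{1/2}h+\zeta,\mathcal C)+\langle\psi,h\rangle
\end{equation*}
over all $h\in\R^D_+$ that vanish on $B_1$. A minimizer exists because $\psi>0$.
The first term is continuously differentiable, and by~\eqref{eq:white} its gradient is $-s$.
The first-order conditions are therefore
\begin{equation}\label{eq:foc}
s_i\le\psi_i\quad\text{for }i\notin B_1,\qquad\langle s-\psi,h\rangle=0.
\end{equation}

\emph{The norm of $s$.}
Since $J^{-1}s=\E\widehat h-h$ and $\widehat h\ge0$, the conditions~\eqref{eq:foc} give
\begin{equation*}
\|s\|_H^2=\langle\psi,\E\widehat h-h\rangle+\langle s-\psi,\E\widehat h\rangle\le\frac{6\sqrt Lm\rho}\delta+\sum_{i\in B_1}(s_i-5\sqrt L)_+\E\widehat h_i.
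\end{equation*}
The slack $S_i$ is a 1-Lipschitz function of $\zeta$.
By Gaussian concentration~\cite[Chapter~5]{BLM}, $\mathbb P(\widehat h_i>0)\le\mathbb P(S_i=0)\le e^{-s_i^2/2}$.
With~\eqref{eq:crude}, this gives $\E\widehat h_i\le D^3e^{-s_i^2/4}$ for $i\in B_1$.
The last sum is thus at most $5\sqrt LD^{4-25/4}\le1$.
Set $\phi:=s\mathbf 1_B\in H_B$.
Outside $B$ we have $0\le s_i\le D^{-4}$, so $\|s-\phi\|_H\le1$. Hence $\|\phi\|_H^2\le C\rho\sqrt Lm/\delta$.

\emph{The height of $s$.}
The vector $(d_i-\delta/m)_+$ is 1-Lipschitz, vanishes on the support of $h$, and is at least $\delta/m$ on $B_2$.
The risk bound therefore gives $\sum_{i\in B_2}\E\widehat h_i\le\rho m/\delta$.
Apply Lemma~\ref{lem:gap} to $B_2$. The resulting subspace $H'$ has codimension at most
\begin{equation*}
R(5\sqrt L\rho m/\delta+1)\le R^{3/2}m\le K'.
\end{equation*}
By $\mathsf P(K',\beta,\gamma)$, we have $\sigma_i(H')^2\ge\beta$ for all $i\in B_2$ outside a set of measure at most $\gamma$.
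At these indices, $\phi_i=s_i\ge\frac13\sqrt{\beta\log R}$.
\end{proof}

The next proof uses two standard facts about VC classes~\cite[Chapter~8]{Ver}.
The positivity sets of a $k$-dimensional space of functions form a class of VC dimension at most $k$.
For a class of VC dimension at most $k$, fixed points $x_1,\dots,x_m$, and independent fair signs $\varsigma_l$, we have $\E\sup_E|\sum_l\varsigma_l\mathbf 1_E(x_l)|\le C\sqrt{km}$.

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $B$ be a union of at most $K$ intervals, and let $H'\subseteq H_B$ have codimension at most $K$.
Suppose that $G:=\{i\in B:\sigma_i(H')^2<\tau\beta\}$ has $\pi(G)>\gamma+8\delta$.
Let $\mathsf T:H_B\to L^2(G,\pi)$ be restriction to $G$. Denote its squared singular values by $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros.
By Ky Fan's maximum principle,
\begin{equation}\label{eq:tail}
\sum_{k\ge K}\lambda_{k+1}\le\big\|\mathsf T|_{H'}\big\|_{\mathrm{HS}}^2=\frac1D\sum_{i\in G}\sigma_i(H')^2<\tau\beta.
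\end{equation}
We will bound $\lambda_{k+1}$ from below for each integer $k\in[K,KR]$.

Put $\Xi:=\frac13\sqrt{\beta\log R}$, and let $\mathcal V$ be the span of the first $k$ left singular vectors of $\mathsf T$.
Let $\mathcal A$ consist of $[D]$ and all sets $\{i\in G:y_i>\Xi/2\}$ with $y\in\mathcal V$. Its VC dimension is at most $k+2$.
Set $m:=\lceil C_1k/\delta^4\rceil$ for a large absolute constant $C_1$. Then $2m\le KR^{3/2}\le D$.

Split $[D]$ into at most $m$ intervals of length at most $2D/m$.
Select each interval independently with probability $\delta$, and let $O$ be the union of those selected.
Group the indices by their position within their interval. There are at most $2D/m$ groups, and the members of one group are selected independently.
Symmetrization and the VC bound, applied to each group, give
\begin{equation*}
\E\sup_{E\in\mathcal A}|\pi(E\cap O)-\delta\pi(E)|\le\frac1D\cdot\frac{2D}m\cdot C\sqrt{km}\le\delta^2.
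\end{equation*}
Fix a realization of $O$ for which the supremum is at most $\delta^2$. In particular, $\pi(O)\le2\delta$.

The set $B\setminus O$ is a union of at most $2m$ intervals.
Lemma~\ref{lem:energy}, with $K'=KR^3$, gives $\phi\in H_B$ that vanishes on $O$ and satisfies
\begin{equation*}
\|\phi\|_H^2\le C\rho\sqrt Lm/\delta,\qquad\pi\{i\in G:\phi_i\ge\Xi\}\ge\pi(G)-2\delta-(\gamma+4\delta)\ge2\delta.
\end{equation*}
Let $y$ be the projection of $\mathsf T\phi$ onto $\mathcal V$, and put
\begin{equation*}
E:=\{i\in G:y_i>\Xi/2\},\qquad E':=\{i\in G:|\phi_i-y_i|\ge\Xi/2\}.
\end{equation*}
Then $\pi(E)\ge2\delta-\pi(E')$, and $E\cap O\subseteq E'$ because $\phi$ vanishes on $O$. Since $E\in\mathcal A$,
\begin{equation*}
\pi(E')\ge\delta\pi(E)-\delta^2\ge\delta^2-\delta\pi(E'),
\end{equation*}
so that $\pi(E')\ge\delta^2/2$. Consequently,
\begin{equation*}
\frac{\Xi^2\delta^2}8\le\|\mathsf T\phi-y\|^2_{L^2(G,\pi)}\le\lambda_{k+1}\|\phi\|_H^2,
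\qquad\text{which gives}\qquad
\lambda_{k+1}\ge\frac{c\delta^7\beta\log R}{\rho\sqrt L\,k}.
\end{equation*}
Sum over $k\in[K,KR]$, and recall that $\log R=L/(6r)$ and $\delta=1/(20r)$. We obtain
\begin{equation*}
\sum_{k\ge K}\lambda_{k+1}\ge\frac{c\delta^7\beta(\log R)^2}{\rho\sqrt L}=\frac{c'L^{3/2}}{r^9\rho}\,\beta.
\end{equation*}
This contradicts~\eqref{eq:tail} if the constant in $\tau$ is at most $c'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
Round the input to $\Theta_D$ with $D=\lceil\sqrt N\rceil$, and apply Proposition~\ref{prop:linear} with budget $\epsilon/2$.
The resulting estimator $g^\star$ is symmetric in the reports and has risk at most $C\log N/\sqrt N$.
Append to each report an independent tag, uniform on $\{1,\dots,M\}$.
Let $q$ be the probability mass function of the tagged report, and put $\bar q(x):=\max_\theta q(x\mid\theta)$ and $t:=\epsilon/8$.

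For every set $\mathbf x$ of $n$ distinct outputs, reserve inputs $\theta_{\mathbf x,x}\in[0,1]$, $x\in\mathbf x$, whose uniform distribution $g_{\mathbf x}$ is within $2/n$ of $g^\star(\mathbf x)$ in $W_1$.
This can be done without reserving any input twice.
At the input $\theta_{\mathbf x,x}$, reset the probability of each $x'\in\mathbf x$ to $(1+t+t\mathbf 1\{x'=x\})\bar q(x')$, and scale down the other probabilities to keep the total equal to one.
For large $M$ the modified mechanism is $\epsilon$-LDP.
The law of the sample changes by $O(n^2/M)$ in total variation, and the reports are distinct with probability $1-O(n^2/M)$.

Suppose that the sample is $\mathbf x$.
In the modified mechanism, $\sum_{x'\in\mathbf x}q(x'\mid\theta)/\bar q(x')$ equals $n(1+t)+t$ at the inputs reserved for $\mathbf x$, and is at most $n(1+t)$ at all other inputs.
By the inequality of arithmetic and geometric means, the likelihood is maximized only by $g_{\mathbf x}$.
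For large $M$, the risk of the NPMLE therefore exceeds the maximal risk of $g^\star$ by at most $3/n$.
\end{proof}

\end{document}
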